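# Adaptive Incentive Design for Linear-Quadratic Dynamic Games with Forward-Looking Agents: Logarithmic Regret at Every Level of Patience

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who learns from the agents' behavior gives them a reason to distort it. Regret guarantees for adaptive incentives therefore typically assume myopic agents, cap the amount of manipulation, or deteriorate as the agents become patient. This paper removes all three restrictions for multi-agent linear–quadratic dynamic games. Each agent has private preferences and a private discount factor, knows the planner's algorithm, and optimizes over the entire interaction. Under a monotonicity condition on the impatient agents alone, we construct one affine incentive mechanism whose expected cumulative regret over $H$ seasons is $O(\log H)$, uniformly over all discount factors in $[0,1)$. This order is optimal even for myopic agents. The bound holds in the unique open-loop Bayes–Nash equilibrium and in the subgame-perfect equilibria selected by backward induction. Incentives have logarithmic expected size, and with two or more agents the expected cumulative budget imbalance is $O(\sqrt H\log H)$. The mechanism updates prices that are power series in the payment delay, so that discounting presents each agent with a learning rule tuned to its own patience. In contrast, every linear price rule without offsets can either be exploited without bound by a patient agent or has regret $\Omega(H^{1/3})$.

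## I. Introduction

Taxes, tolls and subsidies can make a socially desirable outcome an equilibrium, but the correct rates depend on costs that only the agents know. Adaptive incentive design learns these rates from repeated play [1]–[3]. For linear–quadratic (LQ) dynamic games with an $n$-dimensional state, Zhang, Li, Vasileiou, Xie and Zhang [1] obtain cumulative regret $O(H^{2n/(2n+1)}\log\log H)$ over $H$ repetitions of the game, called seasons.

The agents in that model solve a dynamic optimization problem within each season, yet ignore the effect of their behavior on the next season's taxes. A country or a large firm is unlikely to overlook this effect, and the consequences can be severe. In a related quadratic game with a certainty-equivalent incentive, unrestricted manipulation forces linear regret on every learning policy [4]. The general remedy of delaying the planner's reaction has a cost that grows with the agent's effective horizon $1/(1-\delta)$, where $\delta$ is its discount factor [5]. It is therefore unclear whether no-regret coordination survives when the agents understand that they are being studied.

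This paper shows that it does, with no loss in the order of the regret. The planner can postpone payments through the constant offsets of later affine incentives. A schedule of payments is a power series $b(z)$ in the delay, and an agent with discount factor $\delta$ values it at $b(\delta)$. A learning algorithm run on power series thus runs for all discount factors at once, and each agent responds to the version meant for it. Our contributions are as follows.

1. We construct a mechanism with regret $O(\log H)$ that uses neither the discount factors nor a bound on them. We prove this for open-loop play under arbitrary private information (Theorem 1) and for closed-loop play across seasons (Theorem 2). The bound improves as the agents become more patient.
2. We show that each season's incentives have expected size $O(\log h)$, the order of the projection radius in [1], and that the average net budget vanishes almost surely (Theorem 3).
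3. We show that no algorithm beats $\log H$ (Proposition 1), and that linear price adjustment cannot beat $H^{1/3}$ without becoming exploitable (Proposition 2).

### A. Related Work

**Adaptive Incentive Design.** Ratliff and Fiez [2] couple utility estimation with incentive selection. Vasileiou, Zhang and Zhang [3] obtain squared social-cost regret $O(\sqrt H\log H)$ in static monotone games. Our stage game, incentive class and performance criteria come from [1]. These three works treat agents who do not anticipate the planner's learning.

**Learning from Non-Myopic Agents.** For posted prices, regret of order $1/(1-\delta)$ is unavoidable [6]. The delay-based bounds of [5] for Stackelberg games grow polynomially in this quantity. The closest work is by Güçlü, Bose and Başar [4]. They fix the form of the incentive, give a single follower a manipulation budget $C_H$, and find the minimax regret to be of order $\max\{\log H,\min\{C_H,H\}\}$. Their lower bound does not apply here, because our planner chooses the offsets and, as in [1], knows the social optimum.

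**Strategic Responses to Regulation.** Iterative tax adjustment goes back to Baumol and Oates [7], and Karp and Livernois [8] analyze its long-run outcome with strategic firms. Disciplining a patient agent through later consequences [9] and comparing an agent with its peers [10] are classical devices. Both appear in our mechanism.

**Adaptive Control and Optimization.** Combining a price update with a quadratic penalty is the method of multipliers [11]. Logarithmic regret against a nonstrategic system is classical [12], and our energy estimate follows the usual analysis of least squares [13]. The positivity condition behind Proposition 2 is related to $H^\infty$ estimation [14] and to the absence of price manipulation [15]. To our knowledge, the power-series update and the resulting uniform regret bound are new.

### B. Notations

Norms are Euclidean or operator norms unless marked otherwise. We write $[z^l]F$ for the $l$th Taylor coefficient of $F(z)$ at zero, and set $0^0=1$. The constants $c,C>0$ depend only on data known to the planner, including its step size $a$. The constants $C_0,C_1,C_2$ are also independent of $a$. None of them depends on $H$, the discount factors, or the agents' beliefs.

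Sections II and III give the model and the lower bounds. Section IV constructs the mechanism, Section V states its guarantees, and Section VI proves them. Section VII concludes, and the Appendix proves the lemmas and propositions.

## II. Preliminaries: Incentivized LQ Dynamic Games

In one season, $L$ agents control the system
$$x(t+1)=Ax(t)+\sum_{i=1}^LB_iu_i(t),\qquad x(0)=\xi\in\mathbb R^n,\quad t=0,\dots,T-1,$$
where $u_i(t)\in\mathbb R^m$ and $\|\xi\|\le\bar\xi$. Stack the controls of agent $i$ as $u_i\in\mathbb R^d$, with $d=mT$, and those of all agents as $U$. Agent $i$ has the private cost
$$c_i(\xi,U)=\sum_{t=0}^{T-1}\big[(x(t)-x_i^d)^\top Q_i(x(t)-x_i^d)+u_i(t)^\top R_iu_i(t)\big],$$
where $Q_i\succeq0$ and $R_i\succ0$. The planner knows the dynamics and the social cost
$$\Phi(\xi,U)=\sum_{t=0}^{T-1}\Big[(x(t)-x^{d*})^\top Q^*(x(t)-x^{d*})+\sum_iu_i(t)^\top R_i^*u_i(t)\Big],$$
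where $Q^*\succeq0$ and $R_i^*\succ0$. The minimizer $U^*(\xi)$ of $\Phi$ is affine in $\xi$.

Define the deviation $v=U-U^*(\xi)$ and the regressor $\phi=(1+\bar\xi^2)^{-1/2}[\xi^\top,1]^\top$, so that $\|\phi\|\le1$. Since all costs are quadratic,
$$c\|v\|^2\le\Phi(\xi,U)-\Phi(\xi,U^*(\xi))\le C\|v\|^2,\qquad \nabla_{u_i}c_i=(Mv)_i-\Theta_i\phi. \tag{1}$$
Here $M_{ij}=\partial^2c_i/\partial u_i\partial u_j$. The $i$th block row of $M$ and the matrix $\Theta_i\in\mathbb R^{d\times(n+1)}$ are determined by the preferences of agent $i$.

An affine incentive charges agent $i$ the amount $\sum_tp_i(t)^\top[x(t)^\top,u_i(t)^\top,1]^\top$. Our mechanism needs only charges of the form
$$\pi_i=q_i^\top v_i+o_i,$$
with a *rate* $q_i\in\mathbb R^d$ and an *offset* $o_i\in\mathbb R$. A fully informed planner would choose $q_i=\Theta_i\phi$ and $o_i=0$.

## III. Problem Formulation: Forward-Looking Agents

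### A. Interaction and Equilibrium

The planner publicly commits to an algorithm. Each season $h=1,2,\dots$ then has three steps.

(i) The planner observes $\xi_h$ and posts $(q_{i,h},o_{i,h})$ for each agent.

(ii) The agents choose $U_h=U^*(\xi_h)+v_h$ and pay $\pi_{i,h}=q_{i,h}^\top v_{i,h}+o_{i,h}$.

(iii) The algorithm receives only the measurement $y_h=v_h+\epsilon_h$.

The *type* of agent $i$ is $(Q_i,R_i,x_i^d,\delta_i)$. From season $h$ onward, the agent minimizes the expectation of
$$J_{i,h}=\sum_{k\ge h}\delta_i^{k-h}\big[c_i(\xi_k,U_k)+\pi_{i,k}\big].$$
Types may be deterministic or drawn from any common prior, which the planner need not know. To make these sums converge, we assume $0\le\delta_i\le\bar\delta$ for some $\bar\delta<1$. Neither the algorithm nor the stated bounds depend on $\bar\delta$.

Let $\{\mathcal F_h\}_{h\ge0}$ be the filtration of exogenous randomness, with the types measurable in $\mathcal F_0$.

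**Assumption 1.** The sequences $\{\xi_h\}$ and $\{\epsilon_h\}$ are unaffected by the actions. The initial state $\xi_h$ is $\mathcal F_{h-1}$-measurable and $\|\xi_h\|\le\bar\xi$. The noise $\{\epsilon_h,\mathcal F_h\}$ is a martingale difference sequence with conditional covariance $\sigma^2I$ and $\mathbb E\|\epsilon_h\|^4\le C$.

**Assumption 2.** The planner knows constants $0<\mu\le1\le\nu$ and $\delta_0\in(0,1)$ for which the following holds almost surely. First, $\|M\|,\|Q_i\|,\|x_i^d\|\le\nu$ and $2R_i\succeq\mu I$. Second, there are weights $r_i\in[1,\nu]$, each determined by the type of agent $i$, such that
$$\sum_ir_if_i^\top(Mf)_i\ge\mu\|f\|^2\quad\text{whenever } f_i=0\text{ for all } i\text{ with }\delta_i\ge\delta_0. \tag{2}$$

**Remark 1.** Condition (2) is Rosen's diagonal strict convexity [16], also used in [3], imposed only on the agents with $\delta_i<\delta_0$. It holds for every game if there is at most one such agent. It holds for all discount factors if the $Q_i$ are multiples of one matrix, with factors in $[1/\nu,1]$. When several agents are impatient, it is stronger than the uniqueness assumption of [1]. We need no controllability or excitation condition.

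Call a play *admissible* if $\mathbb E\|v_h\|^2$ grows at most polynomially in $h$. We consider two solution concepts.

**Definition 1 (Open-loop equilibrium).** Let agent $i$ have an arbitrary information filtration $\mathcal G_{i,h}\subset\mathcal F_{h-1}$ that contains its own type, $\xi_1,\dots,\xi_h$, and $\epsilon_{i,1},\dots,\epsilon_{i,h-1}$. Call $v$ *adapted* if each $v_{i,h}$ is $\mathcal G_{i,h}$-measurable. An adapted admissible $v$ is an equilibrium if, for all $i$ and $h$, no adapted admissible change of $\{v_{i,k}\}_{k\ge h}$ lowers $\mathbb EJ_{i,h}$. The other agents' action processes stay fixed, while the planner's algorithm reacts to the change.

When $\delta_i=0$ and $\mathcal G_{i,h}=\mathcal F_{h-1}$ for all agents, this is the behavior assumed in [1].

**Definition 2 (Closed-loop equilibrium).** Let the types and $\{\xi_h\}$ be deterministic and known to the agents, and let the $\epsilon_h$ be independent. A strategy maps all past actions and measurements to the next action $u_{i,h}$. A strategy profile is an equilibrium if it is subgame perfect: after every history its play is admissible, and no unilateral deviation with admissible play lowers the deviator's conditional expected cost.

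Define the cumulative regret and cumulative net budget by
$$\mathcal R(H)=\sum_{h=1}^H\big[\Phi(\xi_h,U_h)-\Phi(\xi_h,U^*(\xi_h))\big],\qquad \mathcal B(H)=\sum_{h=1}^H\sum_{i=1}^L\pi_{i,h}.$$

**Problem 1.** Find one algorithm, independent of the types, whose equilibrium regret has the smallest possible order uniformly over the discount factors, and for which $\mathcal B(H)/H\to0$.

### B. Two Lower Bounds

Both bounds use the following family of games. Let $T\ge2$ and $\xi_h\equiv\xi$, and let the noise be i.i.d. Gaussian with $\sigma>0$. Fix preferences that satisfy Assumption 2 when all $\delta_i=0$. Vary only the target $x_1^d=\vartheta x^0$, where $\vartheta\in[-1,1]$, $\|x^0\|\le\nu$ and $B_1^\top Q_1x^0\ne0$.

**Proposition 1.** *With myopic agents, every algorithm that uses affine incentives has $\sup_\vartheta\mathbb E\mathcal R(H)\ge c\log H$.*

This is the standard statistical limit, which stochastic approximation attains in nonstrategic problems [12]. The next result shows why such rules fail against foresight.

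**Proposition 2.** *Let $L=1$. Consider any rule $o_h=0$, $q_h=q_h^0+\sum_{k<h}G_{hk}y_k$ with deterministic coefficients. At least one of the following holds.*

*(a) For all $\delta$ close enough to $1$, the agent can drive its expected discounted cost to $-\infty$.*

*(b) With a myopic agent, $\max_{\vartheta=\pm1}\mathbb E\mathcal R(H)\ge cH^{1/3}$ for every $H$.*

## IV. Incentives with a Term Structure

Choose $K\ge1$ such that $K\big((1-\delta_0)^{-1/2}-1\big)\ge3\nu^4/\mu$, and choose a step size $a\in(0,1]$. Define
$$\kappa(z)=1+K\big((1-z)^{-1/2}-1\big),\qquad \Lambda_h(z)=\frac{I}{1-z}+V_h,\qquad V_h=a^2\sum_{k=1}^h\phi_k\phi_k^\top.$$
For each agent the planner maintains a matrix-valued power series $\Pi_{i,h}(z)$. The vector $[z^l]\Pi_{i,h}(z)\phi_h$ is the price of a deviation made in season $h$, payable $l$ seasons later.

**Algorithm 1 (Term-structure incentive design).** Set $\Pi_{i,1}(z)=0$. In season $h$, do the following for every agent $i$.

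1. Post the rate and the offset
$$q_{i,h}=\Pi_{i,h}(0)\phi_h,\qquad o_{i,h}=\sum_{k<h}[z^{h-k}]\,b_{i,k}(z).$$
2. Measure $y_h$. Let $\chi_{i,h}$ be the average of $\|y_{j,h}\|^2$ over $j\ne i$, or $d\sigma^2$ if $L=1$. Record the bill
$$b_{i,h}(z)=y_{i,h}^\top\big(\Pi_{i,h}(z)-\Pi_{i,h}(0)\big)\phi_h+\tfrac12\big(\kappa(z)-1\big)\big(\|y_{i,h}\|^2-\chi_{i,h}\big).$$
3. Update
$$\Pi_{i,h+1}(z)=\Pi_{i,h}(z)+a\,\kappa(z)\,y_{i,h}\phi_h^\top\Lambda_h(z)^{-1}.$$

We call the second term of the bill the *fine*. Each offset is a finite sum of Taylor coefficients and is announced before the agents act. The algorithm uses no probing.

To describe the mechanism as agent $i$ sees it, put $\kappa_i=\kappa(\delta_i)$ and $\Lambda_{i,h}=\Lambda_h(\delta_i)$, and define the normalized pricing errors
$$Y_{i,h}=\kappa_i^{-1}\big(\Pi_{i,h}(\delta_i)-\Theta_i\big),\qquad e_{i,h}=Y_{i,h}\phi_h.$$
They satisfy
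$$Y_{i,h+1}=Y_{i,h}+a\,(v_{i,h}+\epsilon_{i,h})\phi_h^\top\Lambda_{i,h}^{-1}. \tag{3}$$
With $\gamma_{i,hk}=\phi_h^\top\Lambda_{i,h}^{-1}\phi_k$, the construction gives
$$|\gamma_{i,hk}|\le1-\delta_i,\qquad \kappa_i^{-2}\le1-\delta_i. \tag{4}$$
Finally, define the matrix $N$ by $(Nf)_i=\kappa_i^{-1}(Mf)_i+(1-\kappa_i^{-1})f_i$.

**Lemma 1.** *For admissible play, up to a term that no action in seasons $k\ge h$ can affect,*
$$\mathbb E[J_{i,h}\mid\mathcal F_{h-1}]=\kappa_i\,\mathbb E\Big[\sum_{k\ge h}\delta_i^{k-h}\psi_{i,k}(v_k,e_k)\Bigm|\mathcal F_{h-1}\Big],$$
*where $\psi_{i,k}(v,e)=F_{i,k}(v)+v_i^\top e_i$ and $F_{i,k}$ is quadratic with*
$$\nabla_{v_i}F_{i,k}(v)=(Nv)_i,\qquad\|\nabla^2F_{i,k}\|\le C_0,\qquad\|\nabla F_{i,k}(0)\|\le C_0/\kappa_i.$$

The two inequalities in (4) explain the design. By the first, the planner learns about each agent more slowly than that agent discounts the future, which limits the return to manipulation. The initial pricing error may then last for about $(1-\delta_i)^{-1}$ seasons. By the second, the fine keeps the total regret from this wait bounded.

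## V. Regret and Budget Guarantees

Throughout this section, Assumptions 1 and 2 hold, and the planner runs Algorithm 1 with $a\le a_0$. The threshold $a_0>0$ depends only on data known to the planner. Put
$$\mathcal L(H)=1+\sum_{i=1}^L\mathbb E\log\big(1+(1-\delta_i)H\big)\ \le\ 1+L\log(1+H).$$

**Theorem 1.** *For every prior and every information structure in Definition 1, there is a unique open-loop equilibrium. For all $H\ge1$, it satisfies*
$$\mathbb E\mathcal R(H)\le C\mathcal L(H). \tag{5}$$

With Proposition 1, this shows that the minimax regret over preferences and discount factors is $\Theta(\log H)$. If every effective horizon $(1-\delta_i)^{-1}$ exceeds $H$, the regret up to season $H$ is bounded by a constant.

Under closed-loop play, an agent can also move its own price in order to change the later behavior of the others, on which its cost depends to first order. The next theorem shows that this motive does not change the bound. In the *truncated game* of length $\bar H$, the agents act only in seasons $1,\dots,\bar H$ and all recorded bills are collected.

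**Theorem 2.** *In the setting of Definition 2, each truncated game has a unique pure subgame-perfect equilibrium. Its actions $v_h$ are affine functions of $Y_h$, and it satisfies (5) for $H\le\bar H$. As $\bar H\to\infty$, these strategy profiles have a limit point under season-wise convergence. Every limit point is a closed-loop equilibrium of the infinite game and satisfies (5) for all $H$.*

The present value of a fine is large for a patient agent. The amounts charged in any one season are nevertheless small.

**Theorem 3.** *In the infinite-horizon equilibria of Theorems 1 and 2, every agent satisfies*
$$\mathbb E\big(\|q_{i,h}\|+|o_{i,h}|\big)\le C\log(1+h),\qquad\Big|\mathbb E\sum_{h\le H}\pi_{i,h}\Big|\le C\sqrt H\log(1+H).$$
*Almost surely, $\mathcal R(H)=O\big(\log H\,(\log\log H)^2\big)$. If $L\ge2$, then also*
$$\mathbb E|\mathcal B(H)|\le C\sqrt H\log(1+H)\qquad\text{and}\qquad\mathcal B(H)/H\to0\quad\text{a.s.}$$

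## VI. Proof of Main Results

We begin with two lemmas. The first shows that the fines make the normalized game strongly monotone, uniformly in the discount factors.

**Lemma 2.** *Let $\kappa_*=\kappa(\delta_0)$, $\omega_i=(4/\mu)\,r_i\min\{\kappa_i,\kappa_*\}$ and $\bar\omega=4\nu\kappa_*/\mu$. Then $1\le\omega_i\le\bar\omega$, $\|N\|\le2\nu$, $N_{ii}\succeq\mu I$, and*
$$\sum_i\omega_if_i^\top(Nf)_i\ge2\|f\|^2\quad\text{for all }f.$$

For an adapted process $v$, define its *wedge* $w$ by
$$\mathbb E[(Nv_h)_i\mid\mathcal G_{i,h}]+e_{i,h}+w_{i,h}=0. \tag{6}$$
The wedge would vanish if the agents took future prices as given. Also define
$$X_h=\|v_h\|^2+\|w_h\|^2,\qquad g_h=a^2\sum_i\gamma_{i,hh},\qquad W_h(Y)=\sum_i\omega_i\operatorname{tr}\big(Y_i\Lambda_{i,h-1}Y_i^\top\big).$$
Since $Y_{i,1}=-\Theta_i/\kappa_i$, the second inequality in (4) gives
$$W_1(Y_1)\le\bar\omega\sum_i\|\Theta_i\|_F^2\le C. \tag{7}$$

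Call a nonincreasing sequence $\rho_h\in(0,1]$ *slow* if
$$\sum_{h<k}\rho_h(1-\delta)\delta^{k-h}\le2\rho_k\qquad\text{for all }k\text{ and all }\delta\in[0,\bar\delta]. \tag{8}$$

**Lemma 3.** *(a) The sequences $\rho_h=1$, $\rho_h=((1+\bar\delta)/2)^h$ and $\rho_h^H=\min\{1,\sqrt{H/h}\}$ are slow. Moreover, $\sum_h\rho_h^H\,\mathbb Eg_h\le C\mathcal L(H)$.*

*(b) Suppose $a\bar\omega(8\nu^2+1)\le2$. Let $(v_h,Y_h)$ be adapted and square integrable, and let it satisfy (3) on a finite or infinite range of seasons starting at $h_0$. The initial value $Y_{h_0}$ is arbitrary, and the noiseless case $\sigma=0$ is allowed. For every slow $\rho$, with sums over this range and $C_1=\bar\omega^2+2$,*
$$\sum_h\rho_h\mathbb EX_h\le a^{-1}\mathbb EW_{h_0}(Y_{h_0})+C_1\sum_h\rho_h\mathbb E\|w_h\|^2+C\sigma^2\sum_h\rho_h\mathbb Eg_h. \tag{9}$$

### A. Proof of Theorem 1

*Step 1: First-order conditions.* Fix $i$ and $h$, write $\delta=\delta_i$, and add an adapted admissible perturbation $f_k$ to $v_{i,k}$ for $k\ge h$. By (3), $e_{i,l}$ changes by $a\sum_{h\le k<l}\gamma_{i,kl}f_k$. By Lemma 1, $\mathbb EJ_{i,h}$ changes by $\mathbb E[\kappa_i(I_1+I_2)]$, where
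$$I_1=\sum_{k\ge h}\delta^{k-h}f_k^\top\Big((Nv_k)_i+e_{i,k}+a\sum_{l>k}\delta^{l-k}\gamma_{i,kl}v_{i,l}\Big),$$
$$I_2=\frac12\sum_{k\ge h}\delta^{k-h}f_k^\top N_{ii}f_k+a\sum_{h\le k<l}\delta^{l-h}\gamma_{i,kl}f_k^\top f_l.$$
Write $\delta^{l-h}=\delta^{(l-k)/2}\delta^{(k-h)/2}\delta^{(l-h)/2}$ and note that $(1-\delta)\sum_{j\ge1}\delta^{j/2}\le2$. Then (4) and Young's convolution inequality give
$$I_2\ge(\mu/2-2a)\sum_{k\ge h}\delta^{k-h}\|f_k\|^2.$$
For $a\le\mu/4$, each agent's problem is therefore convex. Hence an adapted admissible $v$ is an equilibrium if and only if its wedge equals $\mathcal Av$, where
$$(\mathcal Av)_{i,h}=a\,\mathbb E\Big[\sum_{k>h}\delta_i^{k-h}\gamma_{i,hk}v_{i,k}\Bigm|\mathcal G_{i,h}\Big].$$
Necessity follows by perturbing season $h$ alone. Sufficiency follows because then $\mathbb E[\kappa_iI_1]=0$ and $I_2\ge0$.

Put $\|v\|_\rho^2=\sum_h\rho_h\mathbb E\|v_h\|^2$. By (4) and Jensen's inequality,
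$$\mathbb E\|(\mathcal Av)_{i,h}\|^2\le a^2\,\mathbb E\sum_{k>h}(1-\delta_i)\delta_i^{k-h}\|v_{i,k}\|^2.$$
Summing and using (8), we obtain for every slow $\rho$
$$\|\mathcal Av\|_\rho^2\le2a^2\|v\|_\rho^2. \tag{10}$$

*Step 2: Existence and regret.* Given a square-integrable adapted $w$, equations (3) and (6) determine a unique adapted process $v=\mathcal V(w)$, one season at a time. Indeed, equip $\bigoplus_iL^2(\mathcal G_{i,h};\mathbb R^d)$ with the inner product $\mathbb E\sum_i\omega_if_i^\top f_i'$. Each $\omega_i$ is $\mathcal G_{i,h}$-measurable, so Lemma 2 shows that the operator $f\mapsto(\mathbb E[(Nf)_i\mid\mathcal G_{i,h}])_i$ is bounded and coercive. It is invertible by the Lax–Milgram theorem.

For $\rho=\rho^H$, Lemma 3 and (7) give
$$\|\mathcal V(w)\|_\rho^2\le C\mathcal L(H)+C_1\|w\|_\rho^2. \tag{11}$$
The difference of two solutions satisfies (3) with no noise and zero initial value. Hence, for every slow $\rho$,
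$$\|\mathcal V(w)-\mathcal V(w')\|_\rho^2\le C_1\|w-w'\|_\rho^2. \tag{12}$$

Take $4a^2C_1\le1$. The weights $\rho^H$, $H\ge1$, define equivalent norms on one Hilbert space of adapted processes. By (10)–(12), $\mathcal V\circ\mathcal A$ is a contraction of this space. Its fixed point satisfies $\mathbb E\|v_h\|^2=O(\sqrt h)$, so it is admissible and is an equilibrium. By (10) and (11),
$$\sum_{h\le H}\mathbb E\|v_h\|^2\le\|v\|_{\rho^H}^2\le2C\mathcal L(H).$$
Together with (1), this proves (5).

*Step 3: Uniqueness.* Every admissible process has finite norm for the geometric weight in Lemma 3(a). For two equilibria $v$ and $v'$, (10) and (12) give $\|v-v'\|_\rho^2\le\frac12\|v-v'\|_\rho^2$ in that norm. Thus $v=v'$. $\square$

### B. Proof of Theorem 2

Take $\mathcal G_{i,h}=\mathcal F_{h-1}$, so that $w_h=-e_h-Nv_h$. By Lemma 1, every subgame is equivalent to the game with state $Y_h$, dynamics (3) and stage costs $\psi_{i,h}$. We solve this game from arbitrary states.

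*Step 1: The induction hypothesis.* Fix $\bar H$. We prove by backward induction that the game starting in season $h$ has a unique pure subgame-perfect equilibrium, that it is affine in the state, and that
$$\sum_{k=h}^{\bar H}\big(\|\Delta v_k\|^2+\|\Delta w_k\|^2\big)\le\frac2a\,W_h(\Delta Y_h). \tag{13}$$
Here $\Delta$ is the difference between two equilibrium plays that start from different states and share the same noise. With affine strategies, these differences are deterministic and satisfy (3) without noise. The statement is vacuous for $h=\bar H+1$. Assume that it holds for all seasons after $h$.

Changing $v_h$ by $f$ changes $Y_{j,h+1}$ by $af_j\phi_h^\top\Lambda_{j,h}^{-1}$. The value of $W_{h+1}$ at this change is $a^2\sum_j\omega_j\gamma_{j,hh}\|f_j\|^2$. By (13) at $h+1$, the later pairs $(v_k,e_k)$ shift by deterministic vectors $D_kf$, linear in $f$, with
$$\sum_{k>h}\|D_kf\|^2\le C_0\,a\sum_j\gamma_{j,hh}\|f_j\|^2. \tag{14}$$

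*Step 2: The equilibrium in season $h$.* The Hessians of the $\psi_{i,k}$ are bounded. By (14), each agent's continuation cost is therefore a quadratic function of $v_h$ whose Hessian has norm at most $C_0a$.

Lemma 2 gives $N_{ii}\succeq\mu I$ and $\|N^{-1}\|\le\bar\omega/2$. For small $a$, each agent's total cost is thus strictly convex in its own action, and the joint first-order system, whose matrix is $N+O(a)$, is nonsingular. So the equilibrium action in season $h$ is unique and affine in $Y_h$.

For $f$ supported on block $i$, the first-order condition of agent $i$ reads
$$f_i^\top w_{i,h}=\mathbb E\Big[\sum_{k>h}\delta_i^{k-h}\,\nabla\psi_{i,k}(v_k,e_k)^\top D_kf\Bigm|\mathcal F_{h-1}\Big].$$
Lemma 1 gives $\|\nabla\psi_{i,k}(v_k,e_k)\|^2\le C_0(\kappa_i^{-2}+X_k)$, and (4) gives $\sum_{k>h}\delta_i^{k-h}\kappa_i^{-2}\le1$. The Cauchy–Schwarz inequality, (14) and (4) now yield
$$\|w_{i,h}\|^2\le C_2a\,\mathbb E\Big[\sum_{k>h}(1-\delta_i)\delta_i^{k-h}X_k\Bigm|\mathcal F_{h-1}\Big]+C_2a\,\gamma_{i,hh}. \tag{15}$$
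The last term comes from $\nabla\psi_{i,k}(0)$. The same inequality therefore holds for the difference of two plays with that term removed. Because the constant in (13) is fixed, $C_2$ does not depend on $h$ or $\bar H$.

*Step 3: Closing the induction.* Inequality (15) holds in season $h$ and, by the same argument, in all later seasons. Summing it against a slow weight gives
$$\sum_{k\ge h}\rho_k\mathbb E\|w_k\|^2\le2LC_2a\sum_{k\ge h}\rho_k\mathbb EX_k+\frac{C_2}a\sum_{k\ge h}\rho_kg_k.$$
Take $4LC_1C_2a\le1$ and substitute into (9). All sums are finite, so
$$\sum_{k\ge h}\rho_k\mathbb EX_k\le\frac2aW_h(Y_h)+C\sum_{k\ge h}\rho_kg_k.$$
For the difference of two plays the last term is absent, and $\rho\equiv1$ gives (13). This completes the induction.

For a single play, the choice $\rho=\rho^H$ gives
$$\sum_{k=h}^H\mathbb EX_k\le C\big(W_h(Y_h)+\mathcal L(H)\big),\qquad h\le H\le\bar H. \tag{16}$$
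With $h=1$, (7) and (1), this proves (5) for the truncated games.

*Step 4: The infinite game.* Taking $H=h$ in (16) bounds the coefficients of the season-$h$ strategy uniformly in $\bar H$. A diagonal argument gives a convergent subsequence, and (16) passes to every limit point.

By (16) and $\bar\delta<1$, the tails of the discounted cost sums are small uniformly in $\bar H$. The cost-to-go functions therefore converge pointwise to those of the limit profile, denoted by $\Psi_{i,h}$. They are quadratic, so their coefficients converge, and the one-season optimality inequalities pass to the limit.

Inequality (16) also gives $|\Psi_{i,k}(Y)|\le C'k(1+\|Y\|^2)$, where $C'$ may depend on $\bar\delta$. Along a deviation with admissible play, $\mathbb E\|Y_k\|^2$ grows polynomially by (3), so $\delta_i^{k-h}\mathbb E\Psi_{i,k}(Y_k)\to0$. Iterating the one-season inequalities shows that the deviation is not profitable. $\square$

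### C. Proof of Theorem 3

Write $\lambda_h=\log(1+h)$, and let $\|\cdot\|_2$ denote the norm in $L^2(\mathbb P)$. By (1) and (5),
$$\sum_{k\le h}\mathbb E\|v_k\|^2\le C\lambda_h. \tag{17}$$
The almost-sure regret bound follows from Markov's inequality at $H=2^{2^k}$, the Borel–Cantelli lemma, and the monotonicity of $\mathcal R$.

*Step 1: A bound in the complex plane.* Let $\zeta=1-z$, and consider the region $|z|\le2$, $\zeta\ne0$, $|\arg\zeta|\le3\pi/4$. There $|\kappa(z)|\le3K|\zeta|^{-1/2}$, and $|1+s\zeta|\ge(1+s|\zeta|)/3$ for all $s\ge0$. With $S_h=(I+|\zeta|V_h)^{-1}$, it follows that
$$\|a\kappa(z)\Lambda_h(z)^{-1}\phi_h\|^2\le81K^2a^2|\zeta|\,\|S_h\phi_h\|^2\le81K^2\operatorname{tr}(S_{h-1}-S_h).$$
The last step is the Sherman–Morrison formula. These terms sum to at most $81K^2(n+1)$.

Split $y_{i,k}=v_{i,k}+\epsilon_{i,k}$ in the sum that defines $\Pi_{i,h}$. Apply Cauchy–Schwarz and (17) to the first part, and martingale orthogonality to the second. This gives $\|\Pi_{i,h}(z)\|_2\le C\sqrt{\lambda_h}$ throughout the region.

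*Step 2: Taylor coefficients.* We use the contour of singularity analysis [17]. For $l\ge1$, take the two segments $z=1-\frac1{2l}+se^{\pm\mathrm i\pi/4}$, $s\ge0$, up to the circle $|z|=2$, and join them by the longer arc of that circle. This contour encloses the origin, and both it and its interior lie in the region of Step 1.

On the segments, $|z|\ge1-\frac1{2l}+s/\sqrt2$, so $\oint|z|^{-l-1}|dz|\le C/l$. On the whole contour, $|1-z|\ge1/(3l)$. Put $P_{h,l}=[z^l]\Pi_{i,h}(z)\phi_h$, which is $\mathcal F_{h-1}$-measurable. Cauchy's formula for $\Pi_{i,h}(z)$ and for $\Pi_{i,h}(z)/(1-z)$ gives
$$\|P_{h,l}\|_2\le\frac{C\sqrt{\lambda_h}}{l+1},\qquad\Big\|\sum_{j=0}^lP_{h,j}\Big\|_2\le C\sqrt{\lambda_h}. \tag{18}$$
For $l=0$, both bounds follow directly from Step 1.

*Step 3: Payments in one season.* Decompose $\pi_{i,h}=\alpha_h+\beta_h+\varphi_{i,h}$, where
$$\alpha_h=\sum_{k\le h}v_{i,k}^\top P_{k,h-k},\qquad\beta_h=\sum_{k<h}\epsilon_{i,k}^\top P_{k,h-k},$$
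$$\varphi_{i,h}=\frac12\sum_{k<h}\big([z^{h-k}]\kappa\big)\big(\|y_{i,k}\|^2-\chi_{i,k}\big).$$
The offset $o_{i,h}$ is the same expression without the term $k=h$ of $\alpha_h$. By (17) and (18), the expected absolute values of the terms of $\alpha_h$ sum to at most $C\lambda_h$. By orthogonality, $\|\beta_h\|_2\le C\sqrt{\lambda_h}$.

For the fines, we have $0\le[z^l]\kappa=K\binom{2l}{l}4^{-l}\le K/\sqrt l$ for $l\ge1$, and
$$\|y_{j,k}\|^2-d\sigma^2=\|v_{j,k}\|^2+2v_{j,k}^\top\epsilon_{j,k}+\big(\|\epsilon_{j,k}\|^2-d\sigma^2\big).$$
By (17), the first term contributes at most $C\lambda_h$ to $\mathbb E|\varphi_{i,h}|$. The other two are martingale differences, and their weighted sums have variance at most $C\lambda_h$. Since $q_{i,h}=P_{h,0}$, this proves the bound on the size of the incentives.

*Step 4: Cumulative payments.* The second bound in (18), together with (17), gives
$$\mathbb E\Big|\sum_{h\le H}\alpha_h\Big|\le C\sqrt H\lambda_H,\qquad\Big\|\sum_{h\le H}\beta_h\Big\|_2\le C\sqrt{H\lambda_H}.$$
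Since $\sum_{1\le l\le H}[z^l]\kappa\le2K\sqrt H$, we also have $|\mathbb E\sum_{h\le H}\varphi_{i,h}|\le C\sqrt H\lambda_H$. If $L\ge2$, then $\sum_i\varphi_{i,h}=0$ identically. These facts prove both cumulative bounds in expectation.

It remains to prove the almost-sure limit. The first bound in (18) gives $\mathbb E\sum_{h\le H}|\alpha_h|\le C\sqrt H\lambda_H^2$. This sum is nondecreasing in $H$, so Borel–Cantelli along powers of two shows that it is $o(H)$ almost surely.

Both $\sum_{h\le k^2}\beta_h$ and $\sum_{k^2<h\le(k+1)^2}|\beta_h|$ have second moment $O(k^2\lambda_k)$. After division by $k^2$, they are square summable in $k$ and so tend to zero almost surely. Hence $\mathcal B(H)/H\to0$ almost surely. $\square$

## VII. Concluding Remarks

Agents who anticipate the planner's learning can be coordinated with the same optimal order of regret as myopic agents, using affine incentives and no knowledge of their patience. The timing of payments is enough to give each agent a learning rate and a penalty suited to its discount factor.

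The results rely on commitment by the planner, risk-neutral agents who cannot leave, and exogenous initial states. An individual agent's accumulated fines have small mean and cancel across agents, but they may fluctuate on the order of $H$. Theorem 2 makes no claim about further equilibria sustained by trigger strategies. Reducing the individual fluctuations, removing condition (2), and treating seasons linked through the state remain open.

## Appendix

***Proof of Lemma 1:*** For $|z|<1$ we have $\operatorname{Re}(1-z)>0$, so $\|\Lambda_k(z)^{-1}\|\le2$. Cauchy's estimate on the circle $|z|=(1+\bar\delta)/2$ and admissibility then show that the discounted sum of all payments converges absolutely in $L^1$. We may therefore group the payments by the season in which they were billed.

Bills recorded before season $h$ are sunk. The bill of season $k\ge h$ contributes $\delta_i^{k-h}b_{i,k}(\delta_i)$. Let $\bar v_i$ be the average of $\|v_j\|^2$ over $j\ne i$, or zero if $L=1$. By Assumption 1,
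$$q_{i,k}^\top v_{i,k}+\mathbb E[b_{i,k}(\delta_i)\mid\mathcal F_{k-1}]=v_{i,k}^\top\Pi_{i,k}(\delta_i)\phi_k+\tfrac12(\kappa_i-1)\big(\|v_{i,k}\|^2-\bar v_{i,k}\big).$$
Since $\Pi_{i,k}(\delta_i)\phi_k=\Theta_i\phi_k+\kappa_ie_{i,k}$, the representation holds with
$$F_{i,k}(v)=\frac{c_i(\xi_k,U^*(\xi_k)+v)-c_i(\xi_k,U^*(\xi_k))+v_i^\top\Theta_i\phi_k}{\kappa_i}+\frac{1-\kappa_i^{-1}}2\big(\|v_i\|^2-\bar v_i\big).$$
The stated properties of $F_{i,k}$ follow from (1), Assumption 2 and $\kappa_i\ge1$. $\square$

***Proof of Lemma 2:*** The first three claims follow from $\kappa_i\ge1$, $\|M\|\le\nu$ and $M_{ii}\succeq\mu I$. For the last, split $f=f'+f''$, where $f'$ contains the blocks with $\delta_i<\delta_0$.

On the blocks of $f'$ we have $\kappa_i<\kappa_*$, so
$$\tfrac\mu4\omega_i(Nf)_i=r_i\big[(Mf)_i+(\kappa_i-1)f_i\big].$$
On the blocks of $f''$ we have $\kappa_i\ge\kappa_*$, so
$$\tfrac\mu4\omega_i(Nf)_i=r_i\big[(\kappa_*/\kappa_i)(Mf)_i+\kappa_*(1-\kappa_i^{-1})f_i\big].$$
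Using (2) and $\kappa_*-1\ge3\nu^4/\mu$, we obtain
$$\begin{aligned}\frac\mu4\sum_i\omega_if_i^\top(Nf)_i&\ge\mu\|f'\|^2-2\nu^2\|f\|\|f''\|+(\kappa_*-1)\|f''\|^2\\&\ge\mu\|f\|^2-2\nu^2\|f\|\|f''\|+\frac{2\nu^4}\mu\|f''\|^2\ \ge\ \frac\mu2\|f\|^2.\qquad\square\end{aligned}$$

***Proof of Lemma 3:*** (a) For the first two weights, (8) follows by summing a geometric series. For the third, $\rho_h^H/\rho_k^H\le\sqrt{k/h}$ when $h\le k$. This bound decreases in $h$, while $\delta^{k-h}$ is nondecreasing in $h$. Chebyshev's sum inequality gives
$$\sum_{h\le k}\sqrt{k/h}\,(1-\delta)\delta^{k-h}\le\frac1k\sum_{h\le k}\sqrt{k/h}\le2.$$
Next,
$$a^2\gamma_{i,hh}=1-\frac{\det\Lambda_{i,h-1}}{\det\Lambda_{i,h}}\le\log\frac{\det\Lambda_{i,h}}{\det\Lambda_{i,h-1}},$$
so $\sum_{h\le H}\mathbb Eg_h\le(n+1)\mathcal L(H)$. Splitting the later seasons into dyadic ranges gives
$$\sum_h\rho_h^H\mathbb Eg_h\le C\sum_{l\ge0}2^{-l/2}\mathcal L(2^lH)\le C\mathcal L(H).$$

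(b) Abbreviate $W_h=W_h(Y_h)$. By (3) and $\Lambda_{i,h}=\Lambda_{i,h-1}+a^2\phi_h\phi_h^\top$,
$$W_{h+1}-W_h=\sum_i\omega_i\big(2a\,y_{i,h}^\top e_{i,h}+a^2\|e_{i,h}\|^2+a^2\gamma_{i,hh}\|y_{i,h}\|^2\big).$$
We bound the three terms in expectation. Since $\omega_iv_{i,h}$ is $\mathcal G_{i,h}$-measurable, (6) and Lemma 2 give
$$2\,\mathbb E\sum_i\omega_iy_{i,h}^\top e_{i,h}\le-4\,\mathbb E\|v_h\|^2+2\bar\omega\,\mathbb E\big[\|v_h\|\|w_h\|\big]\le-3\,\mathbb E\|v_h\|^2+\bar\omega^2\mathbb E\|w_h\|^2.$$
By (6) and Jensen's inequality, $\mathbb E\|e_h\|^2\le8\nu^2\mathbb E\|v_h\|^2+2\mathbb E\|w_h\|^2$. The third term has expectation at most $a^2\bar\omega\,\mathbb E\|v_h\|^2+\bar\omega d\sigma^2\mathbb Eg_h$. Under the condition on $a$, these bounds combine to
$$\mathbb EX_h\le a^{-1}\mathbb E(W_h-W_{h+1})+C_1\mathbb E\|w_h\|^2+a^{-1}\bar\omega d\sigma^2\,\mathbb Eg_h.$$
Multiply by $\rho_h$ and sum. Since $\rho$ is nonincreasing, $\rho\le1$ and $W_h\ge0$, the first terms sum to at most $a^{-1}\mathbb EW_{h_0}$. $\square$

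***Proof of Proposition 1:*** By (1), myopic play has the form $v_h=\vartheta f-f_h$, where $f$ is fixed and $f_h$ is known to the planner before season $h$. We have $f\ne0$, because the derivative in $\vartheta$ of agent 1's marginal cost at time $T-2$ is $-2B_1^\top Q_1x^0\ne0$. Thus $\|v_h\|\ge\|f\|\,|\vartheta-\hat\vartheta_h|$ for the estimator $\hat\vartheta_h=f^\top f_h/\|f\|^2$.

After known terms are subtracted, the past measurements are $h-1$ independent Gaussian vectors whose mean is linear in $\vartheta$. Each has a fixed finite Fisher information $\mathcal I$. This remains true if noisy states are also measured, as in [1]. For the prior density $\cos^2(\pi\vartheta/2)$ on $[-1,1]$, the van Trees inequality [18] gives
$$\mathbb E(\vartheta-\hat\vartheta_h)^2\ge\frac1{(h-1)\mathcal I+\pi^2}.$$
Summing over $h\le H$ and using (1) proves the claim. $\square$

***Proof of Proposition 2:*** With one agent, $M$ is symmetric and $M\succeq\mu I$. Replacing $v$ by $M^{1/2}v$ and $q$ by $M^{-1/2}q$, we may assume that $M=I$ and that the noise covariance is at least $\mu\sigma^2I$. Fix $H$, and let $G$ be the strictly block lower triangular matrix $[G_{hk}]_{h,k\le H}$.

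Consider deterministic deviations $v$ supported on the first $H$ seasons. As $\delta\to1$, the quadratic part of the agent's expected cost tends to $\frac12v^\top(I+G+G^\top)v$. If this form is negative for some $H$ and $v$, scaling $v$ proves (a).

Otherwise $I+G+G^\top\succeq0$ for every $H$. Equivalently, $S=G(I+G)^{-1}$ satisfies $\|S\|\le1$. Myopic play is
$$v=(I-S)(\mathbf 1_H\otimes\Theta_1\phi-q^0)-S\epsilon.$$
Let $R$ be the larger value of $\mathbb E\|v\|^2$ over $\vartheta=\pm1$. Let $f$ be the unit vector along the difference of the two values of $\Theta_1\phi$. Let $f^{(h)}$ equal $f$ in the first $h$ seasons and zero afterwards, and put $\eta=\|(I-S)f^{(H)}\|$. Then
$$\|S\|_F^2\le CR,\qquad1\le\eta\le C\sqrt R,$$
where $\eta\ge1$ because the first block row of $S$ is zero.

By causality, $(I-S)f^{(h)}$ and $(I-S)f^{(H)}$ agree in their first $h$ blocks. Together with $\|S\|\le1$, this gives
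$$\|(I-S)f^{(h)}\|^2\le2f^{(h)\top}(I-S)f^{(h)}\le2\eta\sqrt H.$$
Let $l=\lceil32\eta\sqrt H\rceil\le33\eta\sqrt H$. The $\lfloor H/l\rfloor$ vectors $s_k=f^{(kl)}-f^{((k-1)l)}$ are orthogonal, and
$$\|(I-S)s_k\|^2\le8\eta\sqrt H\le\|s_k\|^2/4.$$
Hence $\|Ss_k\|\ge\|s_k\|/2$, and so $\|S\|_F^2\ge\lfloor H/l\rfloor/4$.

If $l\le H$, it follows that $R\ge c\sqrt{H/R}$, so $R\ge cH^{1/3}$. If $l>H$, then $\eta\ge\sqrt H/33$, so $R\ge cH$. In both cases (1) gives (b). $\square$
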